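# Majority-closed community structures and the limits of testing two vertices in positive full-rank popularity adjusted block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Tang proposed a spectral test of whether two vertices of a popularity adjusted block model with $K$ communities lie in different communities, and gave its null distribution. We study the power that any test of this hypothesis can have. We first classify the families of $K$-community structures that can share one entrywise positive edge probability matrix of rank $K^2$. Each family is indexed by the solutions of a 2-SAT formula whose variables carry integers $r_e\ge2$ with product dividing $K$, and every satisfiable formula of this kind occurs. The largest family has exactly $2^{m_K}$ members, where $m_K$ counts the prime factors of $K$ with multiplicity. We then fix $K$ and assume edge probabilities of order $\rho_n$, nonzero eigenvalues of order $n\rho_n$, and $n\rho_n/\log n\to\infty$. The relative distance from non-identifiability needed for consistent testing has minimax order $n^{-3/4}\rho_n^{-1/2}$, and a polynomial-time test attains it. At the same order, the minimax probability of exact recovery passes from $2^{-m_K}$ to one. An example shows that no critical value for the statistic of Du and Tang makes both errors vanish, even at constant distance.

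## 1 Introduction

Block models explain the edges of a network through a partition of its vertices into communities. The popularity adjusted block model (PABM) of Sengupta and Chen [16] gives each vertex a separate affinity for each community. Two vertices in one community can then have very different latent positions. Tests for equality of latent positions or membership profiles [8, 9, 18, 19] therefore do not decide whether two vertices share a community.

Du and Tang [8, Section 6.2] introduced a test for that purpose. It uses the fact that the rows of the population eigenvector matrix are orthogonal across communities [11]. Their Theorem 6.1 gives a standard normal limit when the two vertices lie in different communities. Power is examined there only numerically.

We ask how far this test can be improved under the same conditions. The obstruction is already visible in the matrix
$$
\mathbf B=\frac19\begin{pmatrix}4&2&2&1\\2&1&4&2\\2&4&1&2\\1&2&2&4\end{pmatrix}. \tag{1}
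$$
Its eigenvalues are $1,\frac13,-\frac13,\frac19$. All its blocks have rank one for the partition $\{1,2\},\{3,4\}$, and also for $\{1,3\},\{2,4\}$. A graph with four equally frequent vertex types and connection probabilities $\rho_n\mathbf B$ is thus a well-conditioned two-community PABM in two different ways. For vertices of types 1 and 2, its distribution belongs to both hypotheses.

Our first result describes this phenomenon for all positive matrices of rank $K^2$. Any three community structures of such a matrix have a majority, which is again a community structure. This leads to an exact classification in terms of 2-SAT formulas and factorizations of $K$ (Theorem 3.3). For example, there can be 16 structures when $K=16$, but only two when $K=17$.

Our second result measures how far from these matrices the truth must be. We fix $K$ and work under the conditions of [8], recalled in Section 2.2. The required relative distance is of order $n^{-3/4}\rho_n^{-1/2}$, with no logarithmic gap between the upper and lower bounds (Theorem 4.4). The upper bound comes from a confidence set for the whole partition. The classification limits the size of this set, and so also yields the exact limiting minimax probability of recovery.

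Section 2 sets up the model. Section 3 contains the classification. Section 4 presents the lower bound, the test, and the comparison with earlier work. Section 5 discusses limitations, and all proofs are in the Appendix.

## 2 Model Setting

### 2.1 The popularity adjusted block model

Fix $K\ge2$ and put $d=K^2$. For a matrix $\mathbf M$, we write $M_u$ for its $u$th row viewed as a vector, $s_k(\mathbf M)$ for its $k$th largest singular value, $\|\mathbf M\|$ for its spectral norm and $\mathbf M^\dagger$ for its pseudoinverse. The entrywise product is $\circ$. For a partition $\pi$ of $[n]$, let $|\pi|$ be the number of parts, $\pi(u)$ the part containing $u$, and $\mathcal V_\pi\subseteq\mathbb R^n$ the space of vectors that are constant on each part.

**Definition 2.1.** Let $\mathbf P$ be a symmetric $n\times n$ matrix with positive entries. A partition $\pi$ *fits* $\mathbf P$ if the block $\mathbf P_{I\times J}$ has rank one for all $I,J\in\pi$. A *community structure* is a fitting partition with $K$ parts, and $\mathcal F(\mathbf P)$ is the set of community structures. Let $\mathcal M$ be the set of such matrices that have rank $K^2$ and at least one community structure.

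Let $\rho=\rho_n\in(0,1]$. For a positive symmetric matrix with entries at most $\rho$, the statement $\tau\in\mathcal F(\mathbf P)$ is equivalent to the usual representation
$$P_{uv}=\rho\,\lambda_{u,\tau(v)}\lambda_{v,\tau(u)},\qquad \lambda_{u,J}\in(0,1].$$
We observe a symmetric matrix $\mathbf A$ with zero diagonal and independent entries $A_{uv}\sim\mathrm{Bernoulli}(P_{uv})$ for $u<v$.

### 2.2 Adjacency spectral embedding

Fix $c\in(0,1)$. The following are the conditions of [8] in dimension $K^2$, expressed through $\mathbf P$.

**Condition 1.** $s_d(\mathbf P)\ge cn\rho$.

**Condition 2.** $c\rho\le P_{uv}\le\rho$ for all $u,v$.

**Condition 3.** $n\rho/\log n\to\infty$.

Let $\Theta_n(c)$ consist of the pairs $(\mathbf P,\tau)$ with $\mathbf P\in\mathcal M$ and $\tau\in\mathcal F(\mathbf P)$ that satisfy Conditions 1 and 2. Condition 3 is assumed in every asymptotic statement. Positive constants $C,c_1,c_2,\dots$ depend only on $K$ and $c$, and $C$ may change between occurrences. All $o(\cdot)$ and $O_{\mathbb P}(\cdot)$ bounds are uniform over $\Theta_n(c)$.

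Let $\mathbf\Pi$ be the orthogonal projection onto the range of $\mathbf P$. Since $\Pi_{uu}=\|\mathbf P^\dagger P_u\|^2$, Conditions 1 and 2 give
$$
c^2/n\le\Pi_{uu}\le1/(c^2n). \tag{2}
$$
Let $\hat{\mathbf\Pi}$ project onto the $d$ eigenvectors of $\mathbf A$ whose eigenvalues are largest in modulus, and put $\hat{\mathbf P}=\mathbf A\hat{\mathbf\Pi}$. We will use the following standard estimates.

**Lemma 2.2.** Let $\eta_n=\sqrt{\log n/(n\rho)}$. With probability $1-o(1)$,
$$\|\mathbf A-\mathbf P\|+\|\hat{\mathbf P}-\mathbf P\|_F\le C\sqrt{n\rho},\qquad \max_{u,v}|\hat\Pi_{uv}-\Pi_{uv}|\le \frac{C\eta_n}{n},\qquad\max_{u,v}|\hat P_{uv}-P_{uv}|\le C\eta_n\rho .$$

### 2.3 Hypothesis test for equality of community assignments

For two distinct vertices $i,j$, the problem posed in [8] is
$$
\mathbb H_0:\tau(i)\ne\tau(j)\qquad\text{versus}\qquad\mathbb H_A:\tau(i)=\tau(j). \tag{3}
$$
Let $\mathcal N$ be the set of matrices in $\mathcal M$ with at least two community structures. Let $\mathcal N_{ij}\subseteq\mathcal N$ consist of those for which one structure joins $i$ and $j$ and another separates them. Define
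$$
\delta(\mathbf P)=\inf_{\mathbf P'\in\mathcal N}\frac{\|\mathbf P-\mathbf P'\|_F}{n\rho},\qquad
\delta_{ij}(\mathbf P)=\inf_{\mathbf P'\in\mathcal N_{ij}}\frac{\|\mathbf P-\mathbf P'\|_F}{n\rho},\qquad
\varepsilon_n=n^{-3/4}\rho^{-1/2}.
$$
Thus $\delta\le\delta_{ij}$, and both are root mean square distances in units of $\rho$.

## 3 Non-identifiability of Community Assignments

The results of this section are deterministic and do not use Conditions 1–3. Fix $\mathbf P\in\mathcal M$ and a nonempty family $\mathcal G\subseteq\mathcal F(\mathbf P)$. The *cells* of $\mathcal G$ are the parts of the common refinement of its members. Let $\pi_{\mathcal G}$ be their finest common coarsening, so that $\mathcal V_{\pi_{\mathcal G}}=\bigcap_{\tau\in\mathcal G}\mathcal V_\tau$.

We weight the vertices by the probability measure $\nu(u)=\Pi_{uu}/K^2>0$. Under these weights, different community structures must cross evenly.

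**Lemma 3.1.** There is a divisor $r=r(\mathcal G)$ of $K$ with the following properties.

1. The partition $\pi_{\mathcal G}$ has $K/r$ parts, each containing exactly $r$ communities of every $\tau\in\mathcal G$.
2. Every community of every $\tau\in\mathcal G$ contains exactly $r$ cells.
3. Each cell has $\nu$-mass $1/(Kr)$, and its rows of $\mathbf P$ span a space of dimension $K/r$. Moreover, $\Pi_{uv}=0$ when $u$ and $v$ lie in different cells.

In particular, $r(\tau,\sigma)$ is the number of communities of $\sigma$ met by each community of $\tau$. It is at least two when $\tau\ne\sigma$. The next result constructs the majority of three structures.

**Proposition 3.2.** Let $\tau_1,\tau_2,\tau_3\in\mathcal F(\mathbf P)$. The common refinement of $\pi_{\{\tau_1,\tau_2\}}$, $\pi_{\{\tau_1,\tau_3\}}$ and $\pi_{\{\tau_2,\tau_3\}}$ belongs to $\mathcal F(\mathbf P)$, and
$$
r(\tau_1,\tau_2,\tau_3)^2=r(\tau_1,\tau_2)\,r(\tau_1,\tau_3)\,r(\tau_2,\tau_3). \tag{4}
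$$

A set $\mathcal Y\subseteq\{0,1\}^q$ is *majority-closed* if it contains the coordinatewise majority of any three of its elements. By a result of Schaefer [15], this holds exactly when $\mathcal Y$ is the solution set of a conjunction of clauses with at most two literals each.

**Theorem 3.3.**

(a) For every $\mathbf P\in\mathcal M$ there are integers $q\ge0$ and $r_1,\dots,r_q\ge2$ with $r_1\cdots r_q$ dividing $K$, a nonempty majority-closed set $\mathcal Y\subseteq\{0,1\}^q$, and a bijection $\alpha\mapsto\tau^\alpha$ from $\mathcal Y$ onto $\mathcal F(\mathbf P)$, such that
$$
r(\tau^\alpha,\tau^{\alpha'})=\prod_{e:\,\alpha_e\ne\alpha'_e}r_e . \tag{5}
$$

(b) Conversely, every such choice of $r_1,\dots,r_q$ and $\mathcal Y$ arises from a positive, symmetric, invertible $K^2\times K^2$ matrix.

(c) For $n\ge K^2$, we have $\max_{\mathbf P\in\mathcal M}|\mathcal F(\mathbf P)|=2^{m_K}$, where $m_K$ is the number of prime factors of $K$ counted with multiplicity.

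**Remark 3.4.** The theorem also determines which smaller counts occur. When $K=8$, a matrix in $\mathcal M$ can have any number of community structures from one to eight except seven. Indeed, a nontrivial clause excludes at least two points of $\{0,1\}^3$.

## 4 Lower Bounds and Test Statistics

### 4.1 A lower bound near non-identifiable matrices

At a matrix in $\mathcal N_{ij}$, the power of any test equals one of its null rejection probabilities. The next result shows that the difficulty persists at identifiable matrices nearby.

**Theorem 4.1.** Let $(\mathbf P^0,\tau)\in\Theta_n(2c)$ with $\max_{u,v}P^0_{uv}\le\rho/2$, and let $0<t_n\to0$. For large $n$ there is a random matrix $\mathbf P$ with the following properties.

1. $(\mathbf P,\tau)\in\Theta_n(c)$ and $\max_{u,v}|P_{uv}-P^0_{uv}|\le Ct_n\varepsilon_n\rho$.
2. $\delta(\mathbf P)\ge t_n\varepsilon_n$ with probability $1-o(1)$.
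3. The law of $\mathbf A$, averaged over $\mathbf P$, is within total variation distance $Ct_n^2$ of its law under $\mathbf P^0$.

The theorem applies to each community structure of $\mathbf P^0$. It produces identifiable models that have different communities and cannot be told apart.

### 4.2 A test statistic using adjacency spectral embedding

Join $u$ and $v$ when
$$|\hat\Pi_{uv}|\ge\frac1{2d}\bigl(\hat\Pi_{uu}\hat\Pi_{vv}\bigr)^{1/2},$$
and let $\hat\gamma$ be the partition into connected components. A *candidate* is a partition into $K$ unions of these components. If $|\hat\gamma|>d$, we declare that there are no candidates.

For parts $I,J$ of a candidate $\sigma$, let $\mathbf N^{IJ}$ have entries $N_{ub}=\sum_{v\in b}A_{uv}$. Its rows are indexed by $u\in I$ and its columns by the components $b\subseteq J$. Put
$$
\hat{\mathbf M}^{IJ}=(\mathbf N^{IJ})^\top\mathbf N^{IJ}-\operatorname{diag}_b\Bigl(\sum_{u\in I}\sum_{v\in b\setminus\{u\}}(A_{uv}-\hat P_{uv}^2)\Bigr),
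\qquad
T(\sigma)=\max_{I,J\in\sigma}\frac{\lambda_2^+(\hat{\mathbf M}^{IJ})}{n^{3/2}\hat\rho}.
$$
Here $\hat\rho=n^{-2}\sum_{u,v}A_{uv}$, and $\lambda_2^+$ is the positive part of the second largest eigenvalue, taken as zero for a $1\times1$ matrix. Choose any $\kappa_n\to\infty$ with $\kappa_n=o(n^{1/4})$, and define
$$\hat{\mathcal F}=\{\text{candidates }\sigma:\ T(\sigma)\le\kappa_n^2\}.$$
There are at most $K^{d}$ candidates, so the running time is polynomial in $n$ for fixed $K$. The procedure uses neither $c$ nor $\rho$.

**Theorem 4.2.** Uniformly over $(\mathbf P,\tau)\in\Theta_n(c)$, the following hold with probability $1-o(1)$.

1. $\tau\in\hat{\mathcal F}$.
2. There is a single $\mathbf P'\in\mathcal M$ with $\hat{\mathcal F}\subseteq\mathcal F(\mathbf P')$ and $\|\mathbf P'-\mathbf P\|_F\le C\kappa_n\varepsilon_nn\rho$.

On this event, $|\hat{\mathcal F}|\le2^{m_K}$.

We reject $\mathbb H_0$ when $\hat{\mathcal F}$ is nonempty and all its members join $i$ and $j$.

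**Corollary 4.3.** With probability $1-o(1)$, simultaneously for all pairs $i,j$, this test rejects no true null hypothesis and rejects every false one with $\delta_{ij}(\mathbf P)>C\kappa_n\varepsilon_n$.

### 4.3 Minimax testing and recovery

For a fixed pair $i,j$ and $t\ge0$, define
$$
R_n(t)=\inf_\phi\Bigl\{\sup_{\mathbb H_0,\ \delta_{ij}\ge t\varepsilon_n}\mathbb E\phi+\sup_{\mathbb H_A,\ \delta_{ij}\ge t\varepsilon_n}\mathbb E(1-\phi)\Bigr\},
\qquad
S_n(t)=\sup_{\hat\tau}\ \inf_{\delta\ge t\varepsilon_n}\mathbb P(\hat\tau=\tau).
$$
The parameters range over $\Theta_n(c)$. The tests $\phi$ and estimators $\hat\tau$ are arbitrary and may be randomized.

**Theorem 4.4.** For each $K\ge2$ there is $c_K>0$ such that the following hold for every fixed $c\in(0,c_K]$, under Condition 3.

1. If $0\le t_n\to0$, then $R_n(t_n)\to1$ and $S_n(t_n)\to2^{-m_K}$.
2. If $t_n\to\infty$ and $t_n\varepsilon_n\to0$, then $R_n(t_n)\to0$ and $S_n(t_n)\to1$.

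Taking $t_n=0$ shows that the minimax probability of exact recovery over all of $\Theta_n(c)$ tends to $2^{-m_K}$.

The boundary $\varepsilon_n$ is smaller by a factor $n^{1/4}$ than the relative accuracy $(n\rho)^{-1/2}$ of a single embedded vertex. Although (3) concerns two vertices, the evidence that settles it near $\mathcal N_{ij}$ can be spread over a positive fraction of the graph.

### 4.4 Relationship with previous work

With probability tending to one, $\hat{\mathbf P}$ has the same signature as $\mathbf P$. The statistic of Du and Tang can then be written as
$$
T_{\mathrm{PABM}}=\frac{\hat\Pi_{ij}}{(\hat v_{ij}+\hat v_{ji})^{1/2}},\qquad \hat v_{ij}=\sum_k(\hat{\mathbf P}^\dagger)_{ik}^2\,\hat P_{jk}(1-\hat P_{jk}).
$$

**Proposition 4.5.** Let $K=2$ and let $n$ be a multiple of ten. Assign $n/10$ vertices to each combination of a community and a score $z_u\in\{-2,-1,0,1,2\}$. Set $(\lambda_{u,1},\lambda_{u,2})=(4+z_u,4-z_u)/8$. Then $(\mathbf P,\tau)\in\Theta_n(c_0)$ and $\delta(\mathbf P)\ge c_0$ for an absolute constant $c_0>0$. If $i,j$ share a community and $z_iz_j=-2$, then $T_{\mathrm{PABM}}=O_{\mathbb P}(1)$.

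Under $\mathbb H_0$ the statistic has a standard normal limit [8, Theorem 6.1]. A test that rejects for large $|T_{\mathrm{PABM}}|$ therefore needs diverging critical values for its level to vanish, and its power in this example then tends to zero. Both errors of the test in Corollary 4.3 tend to zero.

Our results relate to other work as follows.

1. *Identifiability.* Sengupta and Chen [16] assume that the ratio of two rows from different communities takes at least $K+1$ values. This excludes $\mathcal N$. Noroozi, Rimal and Pensky [14, Lemma 1 of the arXiv version] assert uniqueness of the partition under a linear independence assumption equivalent to rank $K^2$. Example (1) shows that this assertion needs a further hypothesis. Their clustering error bound has its own separation assumption and is not contradicted.

2. *Orthogonality and clustering.* Orthogonality across communities is due to Koo, Tang and Trosset [11]. Yuan, Liu, Li and Xue [20] observed that orthogonality can also occur inside a community, which is the mechanism behind Proposition 4.5. They also introduced thresholded cosines for this model. Their analysis assumes that nearly all cosines within a community stay away from zero, which excludes $\mathcal N$. Further clustering guarantees appear in [5, 7]. Theorem 4.2 needs only Conditions 1–3, and Theorem 4.4 identifies the order of the additional separation that uniform exact recovery requires.

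3. *Methods.* Commuting partitions are classical in experimental design [3]. The passage from medians to cubes follows the theory of median graphs [4]. The lower bound uses Ingster's mixture method [10], and Lemma 2.2 uses the leave-one-out method of [1]. Detecting heterogeneity by pooling vertex-level edge counts is an idea found in [2, 13, 21].

## 5 Discussion

Under the conditions of [8], the test of community assignments can be made consistent down to distance $n^{-3/4}\rho_n^{-1/2}$ from non-identifiability, and no test is uniformly consistent below that order. The ambiguity that remains is governed by the prime factorization of $K$.

Positivity cannot be dropped from Theorem 3.3. Consider a symmetric $9\times9$ permutation matrix with three fixed points. Put one fixed point in each of three communities, and place one transposition across each pair of communities. This gives $3!\,2^3=48$ partitions with rank-one blocks, whereas a positive matrix of rank nine has at most two.

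We have not determined the limiting risk when $t_n$ tends to a positive constant. Growing $K$, rank below $K^2$ and sublogarithmic degrees are also outside our results. Our search over candidates is exponential in $K^2$, and we have not studied its finite-sample performance.

## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 2.2

Put $\mathbf E=\mathbf A-\mathbf P$. We use three published facts.

- If edges are independent with probabilities at most $\rho$ and $n\rho\ge\log n$, then $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$ [12, Theorem 5.2]. The same bound follows for $\mathbf E$.
- Suppose symmetric matrices $\mathbf M,\mathbf M'$ each have $d$ eigenvalues of modulus at least $x$, and all others of modulus at most $x/2$. Their leading projections satisfy $\|\mathbf\Pi_M-\mathbf\Pi_{M'}\|\le2\|(\mathbf M-\mathbf M')\mathbf\Pi_{M'}\|/x$ [6].
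- $\|\mathbf M^\dagger-\mathbf M'^\dagger\|\le2\max(\|\mathbf M^\dagger\|,\|\mathbf M'^\dagger\|)^2\|\mathbf M-\mathbf M'\|$ [17, Theorem 3.3].

Work on the event $\|\mathbf E\|\le C\sqrt{n\rho}$. The matrix $\hat{\mathbf P}-\mathbf P$ has rank at most $2d$ and norm at most $2\|\mathbf E\|$, which proves the first claim. For large $n$ we also obtain
$$
\|\hat{\mathbf\Pi}-\mathbf\Pi\|_F\le C(n\rho)^{-1/2},\qquad\|\hat{\mathbf P}^\dagger\|\le C(n\rho)^{-1},\qquad\|\hat{\mathbf P}^\dagger-\mathbf P^\dagger\|\le C(n\rho)^{-3/2}. \tag{6}
$$

Let $\mathbf E^{(u)}$ be $\mathbf E$ with row and column $u$ set to zero, so that $\|\mathbf E^{(u)}\|\le\|\mathbf E\|$. Let $\hat{\mathbf\Pi}^{(u)}$ be the leading projection of $\mathbf P+\mathbf E^{(u)}$, which is independent of $E_u$. Write
$$m=\max_v\|\hat\Pi_v\|,\qquad D_u=\|\hat{\mathbf\Pi}-\hat{\mathbf\Pi}^{(u)}\|,\qquad b_u=\|\hat{\mathbf\Pi}^{(u)}E_u\|.$$
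Apply Bernstein's inequality conditionally, in an orthonormal basis of the range of $\hat{\mathbf\Pi}^{(u)}$. With probability $1-o(1)$, for all $u$,
$$b_u\le C\sqrt{\rho\log n}+C(m+D_u)\log n\le C\eta_nn\rho\,(n^{-1/2}+m+D_u).$$
The second fact gives $D_u\le C\{b_u+\|\mathbf E\|(m+D_u)\}/(n\rho)$. Since $\eta_n\to0$, it follows that $D_u\le C\eta_n(n^{-1/2}+m)$.

The identity $\hat P_u-P_u=(\hat{\mathbf\Pi}-\mathbf\Pi)P_u+\hat{\mathbf\Pi}E_u$ now yields
$$\|\hat P_u-P_u\|\le C\eta_nn\rho\,(n^{-1/2}+m).$$
As $\hat\Pi_u=\hat{\mathbf P}^\dagger\hat P_u$, we get $m\le Cn^{-1/2}+C\eta_nm$, and so $m\le Cn^{-1/2}$. Hence $\|\hat P_u-P_u\|\le C\eta_n\sqrt n\rho$, and (6) gives $\|\hat\Pi_u-\Pi_u\|\le C\eta_nn^{-1/2}$. The entrywise bounds follow from $\hat\Pi_{uv}=\hat\Pi_u^\top\hat\Pi_v$ and $\hat P_{uv}=\hat P_u^\top\hat\Pi_v$. ∎

### A.2 Proof of Lemma 3.1

Suppose $\pi$ fits $\mathbf P$ and $I\in\pi$. The entrywise ratio of two rows indexed by $I$ lies in $\mathcal V_\pi$. So the space $V_I=P_u\circ\mathcal V_\pi$ is the same for all $u\in I$, contains these rows, and has dimension $|\pi|$. Consequently
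$$
\operatorname{rank}\mathbf P\le|\pi|^2 . \tag{7}
$$

For $\tau\in\mathcal F(\mathbf P)$ equality holds in (7). Thus the range $\mathcal R$ of $\mathbf P$ equals $\bigoplus_{I\in\tau}V_I$, and the rows indexed by $I$ span $V_I$. The space $\mathcal R$ is invariant under each symmetric matrix $\operatorname{diag}(1_I)$, so $\mathbf\Pi$ commutes with these matrices. Hence $\Pi_{uv}=0$ whenever $\tau(u)\ne\tau(v)$.

Give $\mathcal R$ the inner product $\langle x,y\rangle=x^\top(\mathbf P^\dagger)^2y$. Then $\langle P_u,P_v\rangle=\Pi_{uv}$, so the spaces $V_I$, $I\in\tau$, are mutually orthogonal. For a cell $b$ and any $u\in b$, put
$$W_b=P_u\circ\mathcal V_{\pi_{\mathcal G}}=\bigcap_{\tau\in\mathcal G}(P_u\circ\mathcal V_\tau).$$
This space contains all rows indexed by $b$. Two different cells are separated by some member of $\mathcal G$, so their spaces are orthogonal. Therefore $V_I=\bigoplus_{b\subseteq I}W_b$ for $I\in\tau\in\mathcal G$.

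Let $G\in\pi_{\mathcal G}$. Entrywise multiplication by $1_G$ maps each $W_b$ onto a line inside $W_b$. It maps $V_I$ onto a space whose dimension is the number of communities of $\tau$ inside $G$. That number therefore equals the number of cells in $I$. As $G$ and $I$ are arbitrary, the common value is $r=K/|\pi_{\mathcal G}|$. This proves 1 and 2.

The rows of $\mathbf P$ span $\bigoplus_bW_b$, so those indexed by $b$ span $W_b$, which has dimension $K/r$. Their Gram matrix is $\mathbf\Pi_{b\times b}$. It is a projection because $\mathbf\Pi$ is block diagonal over the cells. Its trace is thus $K/r$, which proves 3. ∎

### A.3 Proof of Proposition 3.2

Write $\mathcal F=\mathcal F(\mathbf P)$, $k=\log K$ and $h(\mathcal G)=\log r(\mathcal G)$. Let $H$ denote the joint entropy of partitions under $\nu$. By Lemma 3.1,
$$
H(\pi_{\mathcal G})=k-h(\mathcal G),\qquad H(\tau:\tau\in\mathcal G)=k+h(\mathcal G).
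$$

*Commuting averages.* Let $\mathbf Q_\pi$ be the matrix that replaces a vector by its $\nu$-averages over the parts of $\pi$. It is the orthogonal projection of $L^2(\nu)$ onto $\mathcal V_\pi$.

Let $\tau,\sigma\in\mathcal F$. Inside a part of $\pi_{\{\tau,\sigma\}}$, each community of $\tau$ meets each community of $\sigma$, and the intersections have equal mass. Hence $\mathbf Q_\tau\mathbf Q_\sigma=\mathbf Q_{\pi_{\{\tau,\sigma\}}}=\mathbf Q_\sigma\mathbf Q_\tau$. It follows that $\mathbf Q_{\pi_{\mathcal G}}=\prod_{\tau\in\mathcal G}\mathbf Q_\tau$, and that $\mathbf Q_{\pi_{\mathcal G}}\mathbf Q_{\pi_{\mathcal G'}}=\mathbf Q_{\pi_{\mathcal G\cup\mathcal G'}}$.

The last identity says that $\pi_{\mathcal G}$ and $\pi_{\mathcal G'}$ are conditionally independent given $\pi_{\mathcal G\cup\mathcal G'}$. Thus
$$
H(\pi_{\mathcal G},\pi_{\mathcal G'})=k-h(\mathcal G)-h(\mathcal G')+h(\mathcal G\cup\mathcal G'). \tag{8}
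$$

*A criterion for fitting.* Let $L_{uv}=\log P_{uv}$. A positive block has rank one exactly when its logarithm is a row effect plus a column effect. So $\pi$ fits $\mathbf P$ if and only if
$$(\mathrm{Id}-\mathbf Q_\pi)\,\mathbf L\,(\mathrm{Id}-\mathbf Q_\pi)^\top=0.$$
For $\mathcal S\subseteq\mathcal F$ put $\mathbf F_{\mathcal S}=\prod_{\tau\in\mathcal S}\mathbf Q_\tau\prod_{\tau\in\mathcal F\setminus\mathcal S}(\mathrm{Id}-\mathbf Q_\tau)$. These projections sum to the identity, so $\mathbf L=\sum_{\mathcal S,\mathcal T}\mathbf F_{\mathcal S}\mathbf L\mathbf F_{\mathcal T}^\top$.

Call $(\mathcal S,\mathcal T)$ *active* if its term is nonzero. Every member of $\mathcal F$ fits $\mathbf P$, so active pairs satisfy $\mathcal S\cup\mathcal T=\mathcal F$. If $\mathcal G\subseteq\mathcal S$, then the range of $\mathbf F_{\mathcal S}$ lies in $\mathcal V_{\pi_{\mathcal G}}$. We obtain the following criterion.

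> **(F)** Let $\mathcal G_1,\dots,\mathcal G_p\subseteq\mathcal F$ be nonempty. Suppose that, for each active pair, some $\mathcal G_a$ is contained in $\mathcal S$ or in $\mathcal T$. Then the common refinement of $\pi_{\mathcal G_1},\dots,\pi_{\mathcal G_p}$ fits $\mathbf P$.

*The majority.* Write $\pi_{ab}=\pi_{\{\tau_a,\tau_b\}}$ and $h_{ab}=h(\tau_a,\tau_b)$. Put $h_*=h(\tau_1,\tau_2,\tau_3)$ and $s=h_{12}+h_{13}+h_{23}$. Let $\mu$ be the common refinement of $\pi_{12},\pi_{13},\pi_{23}$.

In an active pair, one of the two sets contains two of $\tau_1,\tau_2,\tau_3$. So $\mu$ fits $\mathbf P$ by (F), and $|\mu|\ge K$ by (7). Each of the $e^{k-h_*}$ parts of $\pi_{\{\tau_1,\tau_2,\tau_3\}}$ contains $e^{h_*-h_{ab}}$ parts of $\pi_{ab}$. Therefore
$$
k\le\log|\mu|\le k+2h_*-s. \tag{9}
$$
By (8),
$$H(\tau_1\mid\mu)\le H(\tau_1\mid\pi_{12},\pi_{13})=h_{12}+h_{13}-h_*,$$
and likewise for $\tau_2$ and $\tau_3$. Hence
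$$k+h_*=H(\tau_1,\tau_2,\tau_3)\le H(\mu)+\sum_{a=1}^3H(\tau_a\mid\mu)\le(k+2h_*-s)+(2s-3h_*).$$
This gives $2h_*\le s$. Together with (9), it forces $2h_*=s$ and $|\mu|=K$. ∎

### A.4 Proof of Theorem 3.3

**Part (a).** The function $h$ increases under inclusion of families. By (4), $h(\tau,\sigma)$ is therefore a metric on $\mathcal F$. Say that $\mu$ is *between* $\tau$ and $\sigma$ if $h(\tau,\mu)+h(\mu,\sigma)=h(\tau,\sigma)$. By (4), this is equivalent to $h(\tau,\sigma,\mu)=h(\tau,\sigma)$, that is, to
$$
\mathcal V_\tau\cap\mathcal V_\sigma\subseteq\mathcal V_\mu . \tag{10}
$$
In particular, the majority of three structures is between each two of them.

*Step 1: an increment formula.* Suppose $\tau\in\mathcal G$ is between $\sigma$ and every member of $\mathcal G$. We claim that
$$
h(\mathcal G\cup\{\sigma\})=h(\mathcal G)+h(\tau,\sigma). \tag{11}
$$
Take an active pair, with $\sigma\in\mathcal S$ say. If $\mathcal S$ does not meet $\mathcal G$, then $\mathcal G\subseteq\mathcal T$. Otherwise choose $\mu\in\mathcal S\cap\mathcal G$. The nonzero range of $\mathbf F_{\mathcal S}$ lies in $\mathcal V_\sigma\cap\mathcal V_\mu\subseteq\mathcal V_\tau$, which forces $\tau\in\mathcal S$.

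By (F), the common refinement of $\pi_{\mathcal G}$ and $\pi_{\{\tau,\sigma\}}$ fits $\mathbf P$. It is a coarsening of $\tau$, so it equals $\tau$ by (7). Its entropy is $k$, and (8) gives (11).

*Step 2: splits.* Call distinct $\tau,\sigma\in\mathcal F$ *adjacent* if no third member is between them. For an adjacent pair define
$$\mathcal H=\{\mu:\tau\text{ is between }\sigma\text{ and }\mu\},\qquad\mathcal H'=\{\mu:\sigma\text{ is between }\tau\text{ and }\mu\}.$$
These sets are disjoint. They cover $\mathcal F$, because the majority of $\tau,\sigma,\mu$ must be $\tau$ or $\sigma$. We call $\{\mathcal H,\mathcal H'\}$ a *split*, with weight $w=h(\tau,\sigma)$.

Each side is convex, meaning that it contains everything between two of its members. Indeed, suppose $\mu\in\mathcal H'$ were between two members of $\mathcal H$. Two applications of (10) give $\mathcal V_{\pi_{\mathcal H}}\subseteq\mathcal V_\tau\cap\mathcal V_\mu\subseteq\mathcal V_\sigma$. Then $h(\mathcal H\cup\{\sigma\})=h(\mathcal H)$, contradicting (11).

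Now let $\tau'\in\mathcal H$ and $\sigma'\in\mathcal H'$ be adjacent, at distance $w'$. By convexity, $\sigma'$ is not between $\tau'$ and a member of $\mathcal H$, and the symmetric statement holds for $\mathcal H'$. So this pair defines the same split. Computing $h(\tau',\sigma)$ and $h(\tau,\sigma')$ in two ways each gives
$$h(\tau,\tau')+w=w'+h(\sigma,\sigma'),\qquad w+h(\sigma,\sigma')=h(\tau,\tau')+w'.$$
Hence $w=w'$. Thus every adjacent pair is separated by exactly one split, and the weight of that split is its distance.

*Step 3: coordinates.* Number the splits $1,\dots,q$. Their weights are $\log r_e$ for integers $r_e\ge2$. Let $\alpha_e(\tau)\in\{0,1\}$ record the side of split $e$ that contains $\tau$.

Given $\tau$ and $\sigma$, take a longest sequence of distinct members from $\tau$ to $\sigma$ whose step lengths sum to $h(\tau,\sigma)$. Consecutive members are adjacent. By convexity, the sequence crosses each split at most once. Hence
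$$h(\tau,\sigma)=\sum_{e:\,\alpha_e(\tau)\ne\alpha_e(\sigma)}\log r_e .$$
This proves injectivity and (5). The majority of three structures is between each two of them, so its coordinates are the coordinatewise majority. The image $\mathcal Y$ is therefore majority-closed.

*Step 4: divisibility.* By Step 3, we can list $\mathcal F$ so that each new member $\sigma$ is adjacent to some $\tau$ in the set $\mathcal G$ of earlier members. The only split that can become newly nonconstant on adding $\sigma$ is the split $e$ of this pair.

If $\mathcal G$ lies on one side of split $e$, then $h$ increases by $\log r_e$, by (11). Otherwise $\sigma$ is between $\tau$ and a member of $\mathcal G$, and $h$ is unchanged, by (10). Each split is thus counted exactly once. So $r_1\cdots r_q=r(\mathcal F)$, which divides $K$.

**Part (b).** After adding one constant coordinate to $\mathcal Y$ if necessary, we may assume $r_1\cdots r_q=K$. A literal $\ell=(e,a)$ is the statement $\alpha_e=a$. Let $\mathcal C$ be the set of all clauses $\{\ell,\ell'\}$, with $\ell=\ell'$ allowed, that hold throughout $\mathcal Y$. Its solution set is $\mathcal Y$ by [15]. It contains the tautologies $\{(e,0),(e,1)\}$.

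Index rows and columns by the $K^2$ integer vectors $x=(x_\ell)$ with $x_{(e,a)}\in\{1,\dots,r_e\}$, and set
$$\log B_{xy}=\sum_{\{\ell,\ell'\}\in\mathcal C}\beta_{\ell\ell'}\,(x_\ell y_{\ell'}+x_{\ell'}y_\ell).$$
First let $\beta$ equal one on the tautologies and zero elsewhere. Up to a column permutation, $\mathbf B$ is then a Kronecker product of Vandermonde matrices $(\exp(ab))_{a,b\le r_e}$, so it is invertible. Perturb the weights slightly so that they become linearly independent over $\mathbb Q$ while $\mathbf B$ remains invertible.

A partition fits $\mathbf B$ if and only if
$$\sum_{\{\ell,\ell'\}\in\mathcal C}\beta_{\ell\ell'}(z_\ell z'_{\ell'}+z_{\ell'}z'_\ell)=0$$
whenever $z$ and $z'$ are each a difference of two indices in a common part. The brackets are integers, so each must vanish. By bilinearity, $z_\ell z_{\ell'}=0$ on the real span of all such differences. A real vector space is not a union of two proper subspaces, so one of the two coordinates vanishes on this span. Conversely, that makes the bracket vanish.

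Thus a partition fits $\mathbf B$ exactly when each clause contains a literal $\ell$ for which $x_\ell$ is constant on every part. Let $\tau^\alpha$ be the partition by the values of $(x_{(e,\alpha_e)})_{e\le q}$. It has $K$ parts. The tautologies force every fitting partition to refine some $\tau^\alpha$, and $\tau^\alpha$ itself fits exactly when $\alpha\in\mathcal Y$. Hence $\mathcal F(\mathbf B)=\{\tau^\alpha:\alpha\in\mathcal Y\}$, and (5) is immediate.

**Part (c).** Part (a) gives $q\le m_K$. For equality, apply (b) to the full cube with the prime factors of $K$ as the $r_e$. Then duplicate indices to reach size $n$. ∎

### A.5 Proof of Theorem 4.1

Let $I$ be a largest community of $\tau$, and let $0<\theta\le c$. The hypotheses imply $c\le1/4$. For $u\in I$ and $J\in\tau\setminus\{I\}$, draw $\xi_{uJ}$ independently and uniformly from $[-1,1]$. Put $\xi_{uI}=0$. Define
$$P_{uv}=P_{vu}=P^0_{uv}(1+\theta\xi_{u,\tau(v)})\qquad(u\in I,\ v\in[n]),$$
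and leave all other entries unchanged. The partition $\tau$ fits $\mathbf P$, the entries lie in $[c\rho,\rho]$, and $\|\mathbf P-\mathbf P^0\|\le cn\rho$. Hence $(\mathbf P,\tau)\in\Theta_n(c)$.

*Distance between the laws.* Different vertices of $I$ affect disjoint sets of edges. Let $\xi'$ be an independent copy of $\xi$. The chi-square divergence of the mixture from the law under $\mathbf P^0$ satisfies
$$1+\chi^2=\prod_{u\in I}\mathbb E\prod_{v\notin I}\Bigl(1+\theta^2\xi_{u,\tau(v)}\xi'_{u,\tau(v)}\frac{P^0_{uv}}{1-P^0_{uv}}\Bigr)\le\prod_{u\in I}\mathbb Ee^{Y_u},$$
where $Y_u$ is the sum over $v$ of the second terms in the parentheses. It has mean zero and $|Y_u|\le\theta^2n\rho$. Hoeffding's lemma gives
$$
\chi^2\le\exp(\theta^4n^3\rho^2/2)-1. \tag{12}
$$

*Distance from $\mathcal N$.* The rows indexed by $I$ are independent, and
$$P_u=\sum_{J\in\tau}w_{uJ}(1+\theta\xi_{uJ})\,e_J,\qquad w_{uJ}=\|P^0_u\circ1_J\|,$$
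for fixed orthonormal vectors $e_J$. Lemma 3.1 and (2) give $|J|\ge c^2n$, so $w_{uJ}\ge w_0:=c^2\sqrt n\rho$.

Fix a unit vector $y=\sum_Jy_Je_J$. Put $z_J=y_Jw_{uJ}$ and $z_*=\max_J|z_J|\ge w_0/\sqrt K$. If $|z_J|\ge z_*/(4K)$ for some $J\ne I$, then $y^\top P_u$ has density at most $2K/(\theta z_*)$. Otherwise $z_*=|z_I|$ and $|y^\top P_u|\ge z_*/2$. In both cases, for $0<\zeta<1/2$,
$$\mathbb P\bigl(|y^\top P_u|\le\zeta\theta w_0/\sqrt K\bigr)\le4K\zeta .$$

Take any $K$ rows indexed by $I$. Condition on $K-1$ of them and choose $y$ orthogonal to those. The smallest singular value of $K$ rows is at least $K^{-1/2}$ times the least distance from a row to the span of the others. It is therefore at least $\zeta\theta w_0/K$, except with probability at most $4K^2\zeta$.

Choose $\lfloor n/K^4\rfloor$ disjoint groups of $K^3$ vertices in $I$. Call a group *good* if this bound holds for every $K$ of its rows. Choose $\zeta$ so that $4K^2\zeta\binom{K^3}{K}=1/2$. The groups are then good independently, each with probability at least $1/2$. With probability $1-o(1)$, at least a quarter of them are good.

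Now let $\mathbf P'\in\mathcal N$. Apply Lemma 3.1 to two of its structures. This divides the vertices into at most $K^2$ cells, and the rows of $\mathbf P'$ in each cell have rank less than $K$. Every group has $K$ vertices in one cell. Summing over the good groups gives
$$\|\mathbf P-\mathbf P'\|_F^2\ge\tfrac14\lfloor n/K^4\rfloor(\zeta\theta w_0/K)^2 .$$
So $\delta(\mathbf P)\ge c_1\theta$. Take $\theta=t_n\varepsilon_n/c_1$. Then (12) is at most $Ct_n^4$, and the total variation distance is at most $\sqrt{\chi^2}$. ∎

### A.6 Proof of Theorem 4.2

*Step 1: the components.* Put $R_{uv}=\Pi_{uv}/(\Pi_{uu}\Pi_{vv})^{1/2}$. These are inner products of unit vectors in $\mathbb R^d$. Let $\gamma^*$ be the deterministic partition into components of the graph with edges $|R_{uv}|\ge1/d$.

We have $|\gamma^*|\le d$. Otherwise $d+1$ vectors from different components would have a strictly diagonally dominant, hence invertible, Gram matrix.

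Next, $\sum_vR_{uv}^2\Pi_{vv}=1$ and $\sum_v\Pi_{vv}=d$. The vertices $v$ with $|R_{uv}|\ge1/d$ therefore satisfy $\sum\Pi_{vv}\ge1-1/d$. By (2), each component has at least $c^2n/2$ vertices.

On the event of Lemma 2.2, the empirical versions of the $R_{uv}$ have uniform error $o(1)$. By Lemma 3.1, $R_{uv}=0$ across communities. So for large $n$, $\gamma^*$ refines $\hat\gamma$ and $\hat\gamma$ refines $\tau$. In particular, $\tau$ is a candidate. On the same event, $c\rho/2\le\hat\rho\le2\rho$.

*Step 2: the statistic.* Fix a deterministic coarsening $\gamma$ of $\gamma^*$ and unions $I,J$ of its parts. Form $\mathbf N=\mathbf N^{IJ}$ and $\hat{\mathbf M}^{IJ}$ using $\gamma$. Let $\bar{\mathbf N}^{IJ}$ have entries $\bar N_{ub}=\sum_{v\in b}P_{uv}$, with $s_2=0$ for a single column. We claim that
$$
\bigl|\lambda_2^+(\hat{\mathbf M}^{IJ})^{1/2}-s_2(\bar{\mathbf N}^{IJ})\bigr|=O_{\mathbb P}(n^{3/4}\rho^{1/2}). \tag{13}
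$$
Put $\mathbf Z=\mathbf N-\mathbb E\mathbf N$, and let $\mathbf Q$ be the orthogonal projection onto the column space of $\mathbb E\mathbf N$. Then
$$\hat{\mathbf M}^{IJ}=(\mathbb E\mathbf N+\mathbf{QZ})^\top(\mathbb E\mathbf N+\mathbf{QZ})-\mathbf Z^\top\mathbf{QZ}+\mathbf W,$$
where $\mathbf W$ is $\mathbf Z^\top\mathbf Z$ minus the diagonal correction. For a unit vector $x$, the sum $\sum_ux_uZ_{ub}$ has variance at most $2n\rho$. Hence $\|\mathbf{QZ}\|=O_{\mathbb P}(\sqrt{n\rho})$. Also $\|\mathbb E\mathbf N-\bar{\mathbf N}^{IJ}\|\le\sqrt n\rho$.

An entry of $\mathbf Z^\top\mathbf Z$ is a sum of products $E_{uv}E_{uw}$ with $v,w\ne u$. The terms with $v\ne w$ are centered, and are uncorrelated unless they involve the same two edges. Their sum has variance at most $2n^3\rho^2$. Each term with $v=w$ combines with the correction to give
$$E_{uv}^2-A_{uv}+\hat P_{uv}^2=-2P_{uv}E_{uv}+(\hat P_{uv}^2-P_{uv}^2).$$
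The first terms on the right sum to $O_{\mathbb P}(n\rho^{3/2})$. The sum of the second terms is at most $\|\hat{\mathbf P}-\mathbf P\|_F\|\hat{\mathbf P}+\mathbf P\|_F=O_{\mathbb P}((n\rho)^{3/2})$ in modulus. Thus $\|\mathbf W\|=O_{\mathbb P}(n^{3/2}\rho)$.

Now (13) follows from Weyl's inequalities and the bound $|\sqrt{x_+}-y|\le|x-y^2|^{1/2}$ for $y\ge0$.

The number of choices of $(\gamma,I,J)$ is bounded in terms of $K$. So (13) holds for all of them simultaneously, including those given by $\hat\gamma$. For $I,J\in\tau$ we have $s_2(\bar{\mathbf N}^{IJ})=0$. Hence $T(\tau)=O_{\mathbb P}(1)$, which proves the first assertion. Moreover, with probability $1-o(1)$,
$$
s_2(\bar{\mathbf N}^{IJ})\le\eta\,n^{3/2}\rho\quad\text{for all }I,J\in\sigma\in\hat{\mathcal F},\qquad\eta:=C\kappa_n\varepsilon_n=o(1). \tag{14}
$$

*Step 3: one matrix fitted by all accepted partitions.* This step is deterministic. For $a,b\in\hat\gamma$ write $\bar N_{ab}=\sum_{u\in a}\bar N_{ub}$. Since $\hat\gamma$ refines $\tau$, the block $\mathbf P_{a\times b}$ has rank one. So for $u\in a$ and $v\in b$,
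$$
P_{uv}=\frac{\bar N_{ub}\bar N_{va}}{\bar N_{ab}}=\rho\exp\{g_{ab}+f_u(b)+f_v(a)\}, \tag{15}
$$
where
$$f_u(b)=\log\frac{|a|\bar N_{ub}}{\bar N_{ab}},\qquad g_{ab}=\log\frac{\bar N_{ab}}{\rho|a||b|}.$$
These quantities are bounded in modulus by $\log(1/c)$.

Fix $I,J\in\sigma\in\hat{\mathcal F}$ and components $a,a'\subseteq I$ and $b,b'\subseteq J$. Put $\Delta_{uu'}=\bar N_{ub}\bar N_{u'b'}-\bar N_{ub'}\bar N_{u'b}$. We have $s_1(\bar{\mathbf N}^{IJ})\le n^{3/2}\rho$. The Cauchy–Binet formula and (14) give
$$\sum_{u,u'\in I}\Delta_{uu'}^2\le d^2s_1(\bar{\mathbf N}^{IJ})^2s_2(\bar{\mathbf N}^{IJ})^2\le d^2\eta^2n^6\rho^4.$$
For $u\in a$,
$$f_u(b)-f_u(b')=\log\frac{\bar N_{ub}\bar N_{ab'}}{\bar N_{ub'}\bar N_{ab}},\qquad g_{ab}-g_{ab'}-g_{a'b}+g_{a'b'}=\log\frac{\bar N_{ab}\bar N_{a'b'}}{\bar N_{ab'}\bar N_{a'b}}.$$
By Step 1, the numerator and denominator of the first fraction are at least $c_2n^3\rho^2$. They differ by $\sum_{u'\in a}\Delta_{uu'}$. In the second fraction they are at least $c_2n^4\rho^2$, and differ by $\sum_{u\in a,u'\in a'}\Delta_{uu'}$. The Cauchy–Schwarz inequality now gives
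$$
\sum_{u\in I}\{f_u(b)-f_u(b')\}^2\le Cn\eta^2,\qquad|g_{ab}-g_{ab'}-g_{a'b}+g_{a'b'}|\le C\eta. \tag{16}
$$

Let $f'_u$ be the Euclidean projection of $f_u\in\mathbb R^{|\hat\gamma|}$ onto the subspace where the differences in (16) vanish for every $\sigma\in\hat{\mathcal F}$. Let $g'$ be the corresponding projection of $g$, within the symmetric matrices, for the four-term contrasts.

For fixed $K$, only finitely many systems of linear forms can occur here. The distance to the kernel of such a system is thus at most $C$ times the norm of its values. By (16),
$$\sum_u\|f'_u-f_u\|^2\le Cn\eta^2,\qquad\|g'-g\|_F\le C\eta.$$
Projections do not increase norms, so $f'$ and $g'$ are bounded by $C$.

Define $\mathbf P'$ by the last expression in (15), with $f',g'$ in place of $f,g$. It is positive and symmetric, and $\|\mathbf P'-\mathbf P\|_F\le C\eta n\rho$. On every block of every $\sigma\in\hat{\mathcal F}$, its logarithm is a row effect plus a column effect. So all members of $\hat{\mathcal F}$ fit $\mathbf P'$.

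Its rank is at most $d$ by (7), and at least $d$ by Condition 1 and $\eta\to0$. Hence $\mathbf P'\in\mathcal M$. Theorem 3.3(c) then bounds $|\hat{\mathcal F}|$. ∎

### A.7 Proofs of Corollary 4.3 and Theorem 4.4

Work on the event of Theorem 4.2. If $\tau$ separates $i$ and $j$, the test does not reject, since $\tau\in\hat{\mathcal F}$. If $\tau$ joins them and the test does not reject, then $\mathbf P'\in\mathcal N_{ij}$, so $\delta_{ij}(\mathbf P)\le C\kappa_n\varepsilon_n$. This proves the corollary.

In the same way, $\delta(\mathbf P)>C\kappa_n\varepsilon_n$ forces $\hat{\mathcal F}=\{\tau\}$. Taking $\kappa_n=\min(t_n^{1/2},\log n)$ proves part 2 of the theorem. Choosing $\hat\tau$ uniformly from $\hat{\mathcal F}$ gives $S_n(0)\ge2^{-m_K}-o(1)$.

For the impossibility statements in part 1, monotonicity allows us to assume $t_n>0$. Take a $K^2\times K^2$ matrix $\mathbf B$ with $2^{m_K}$ structures from Theorem 3.3, scaled so that its largest entry is $1/2$. Assign each vertex $u$ an index $x(u)$, using every index at least $n/(2K^2)$ times. Do this so that two of the structures disagree about whether $i$ and $j$ are together.

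Put $P^0_{uv}=\rho B_{x(u)x(v)}$. Then $s_d(\mathbf P^0)\ge n\rho\,s_d(\mathbf B)/(2K^2)$. Hence Theorem 4.1 applies to each structure of $\mathbf P^0$, for all $c$ below some $c_K>0$.

Condition each resulting prior on $\delta(\mathbf P)\ge t_n\varepsilon_n$. This gives $2^{m_K}$ priors on the required parameter sets, with distinct true partitions. Their mixture laws are all within $o(1)$ of one law in total variation.

One prior lies in $\mathbb H_0$ and another in $\mathbb H_A$, so $R_n(t_n)\to1$. For any estimator, the average success probabilities under the $2^{m_K}$ priors sum to at most $1+o(1)$. Hence $S_n(t_n)\le2^{-m_K}+o(1)$. ∎

### A.8 Proof of Proposition 4.5

We have $\mathbf P=\rho\mathbf X\mathbf S\mathbf X^\top$. Here $\mathbf S$ is a permutation matrix, and $\mathbf X$ has the four independent columns $\lambda_{\cdot,k}\circ1_I$ for $k=1,2$ and $I\in\tau$. Thus $\mathbf P/\rho$ is obtained by repeating each index of a fixed $10\times10$ matrix of rank four $n/10$ times. Its entries lie in $[1/16,9/16]$. Conditions 1 and 2 follow.

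Divide the first community into $n/10$ groups, each containing all five scores. Any two rows of $\mathbf P$ in a group have second singular value at least $c_3\sqrt n\rho$. By Lemma 3.1, a matrix in $\mathcal N$ has four cells of proportional rows. Two vertices in each group share a cell. Summing over the groups shows that $\delta(\mathbf P)$ is bounded below by a positive constant.

The range of $\mathbf P$ has the orthogonal basis $1_I,\ z\circ1_I$ for $I\in\tau$. Within a community, therefore, $\Pi_{uv}=(2+z_uz_v)/n$. In particular, $\Pi_{ij}=0$.

Let $\mathcal E$ be the event $\|\mathbf E\|\le C\sqrt{n\rho}$. This event and the law of $\mathbf A$ are invariant under permutations that preserve community and score. Hence (6) gives
$$(n/10)^2\,\mathbb E[\hat\Pi_{ij}^21_{\mathcal E}]\le\mathbb E[\|\hat{\mathbf\Pi}-\mathbf\Pi\|_F^21_{\mathcal E}]\le C/(n\rho).$$
So $\hat\Pi_{ij}=O_{\mathbb P}((n^3\rho)^{-1/2})$.

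By Lemma 2.2, with probability $1-o(1)$ we have $\hat P_{jk}(1-\hat P_{jk})\ge c_4\rho$ for all $k$. Together with (2), this gives
$$\hat v_{ij}\ge c_4\rho\,\frac{\hat\Pi_{ii}}{\|\hat{\mathbf P}\|^2}\ge\frac{c_5}{n^3\rho}.$$
The same bound holds for $\hat v_{ji}$. Therefore $T_{\mathrm{PABM}}=O_{\mathbb P}(1)$. ∎
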